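# EFFICIENT SCORE TESTS WHEN MEASUREMENT ERRORS ARE DEPENDENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a generalized linear model, independent predictors $X_i$ with an unknown common law are observed as $W_i=X_i+Z_i$. The error vector has a known joint law of any form, provided that its empirical distribution obeys a law of large numbers with a nonvanishing characteristic function. Suppose that the predictor has $k>2$ moments and a positive density of smoothness $s\le1$ in a chi-squared sense. We show that the score test based on $E(X_i\mid W_1,\dots,W_n)$ is asymptotically most powerful among tests of no association that condition on the surrogates. Its power can be attained without knowing the predictor's law, uniformly over each such class and for every such error law, if and only if

$$\frac1{2s}+\frac1k<1 .$$

The same condition governs uniformly consistent estimation of the conditional expectations. If the errors contain an independent normal or Laplace component, the predictor needs only the moment condition. In particular, the full Bayes risk is attainable for correlated normal errors whose covariance eigenvalues are bounded below, bounded on average, and $o(n)$. No claim of computational efficiency is made.

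*Key Words and Phrases:* Deconvolution, Dependent errors, Empirical Bayes, Generalized linear models, Regression calibration, Score tests.

## 1. INTRODUCTION

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent pairs. The predictor $X_i$ has an unknown law $G$, and the conditional density of $Y_i$ is

$$\exp\left[\{y\zeta_i-b(\zeta_i)\}/\gamma+c(y,\gamma)\right],\qquad \zeta_i=g(\alpha+\beta X_i). \tag{1.1}$$

We wish to test $H_0:\beta=0$ against $\beta>0$. The data are $Y=(Y_1,\dots,Y_n)$ and

$$W=X+Z, \tag{1.2}$$

where the error vector $Z\in\mathbb R^n$ is independent of $(X,Y)$ and has a known law.

For independent and identically distributed errors, Tosteson and Tsiatis (1988) showed that the efficient test correlates $Y_i$ with $E(X_i\mid W_i)$. Stefanski and Carroll (1991) showed that this function is much easier to estimate than the density of $X_i$, and concluded that ignorance of $G$ costs no power asymptotically.

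Errors are often shared, however, through laboratories, interviewers or a dosimetry system (Stram and Kopecky, 2003). Every surrogate is then informative about every predictor, and the relevant quantity is

$$m_i=E(X_i\mid W_1,\dots,W_n). \tag{1.3}$$

Two difficulties arise. The likelihood no longer factors, so it is unclear whether a score test is optimal. Also, $m=(m_1,\dots,m_n)$ can change drastically under perturbations of $G$ that tend to zero, so a consistent estimator of $G$ cannot simply be substituted.

We resolve both without any mixing, stationarity, locality or normality assumption on the errors. Over the classes defined in Section 2, the score test based on (1.3) is always conditionally efficient. Whether it can be matched with $G$ unknown depends on a sharp condition involving smoothness and moments. When all moments are available, the condition asks for more than half a derivative. When the condition fails, there are error laws under which knowledge of $G$ removes nearly all the measurement error, while without that knowledge nearly half the information is lost.

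The closest work on dependent errors concerns the normal case. Han and Zhang (2026) estimate $G$ in a correlated Gaussian sequence model and bound the regret relative to the marginal rule $E(X_i\mid W_i)$. They note that this rule does not attain the risk of (1.3). Mukherjee, Sen and Sen (2023) and Fan, Guan, Shen and Wu (2023) estimate the prior consistently in Gaussian linear models, and analyze the posterior under mean field or high noise conditions. We know of no earlier result that attains the risk of (1.3) for general dependent errors.

Several of our tools come from information theory. Inverting the law of one observation given its context is the basis of universal denoising (Weissman et al., 2005; Sivaramakrishnan and Weissman, 2008). There the law of the independent component is known, whereas here it is the unknown. Ordentlich (2020) uses a small random perturbation of the data to compare two denoisers on a known binary symmetric channel. Averaging a chain rule over an erasure rate is the area theorem argument of Méasson et al. (2009), and Montanari (2008) obtains posterior decorrelation in perturbed models. Lemma A.1 is a mixture bound of the type used by Yang and Barron (1999). The lower bound combines random signs (Ingster and Suslina, 2003), threshold decoding near capacity (Polyanskiy, Poor and Verdú, 2010) and approximation of the output of a random code (Hayashi, 2006).

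## 2. CONDITIONAL EXPECTATIONS

The law of $Z$ may change with $n$. Let $F_n$ be the average of its $n$ marginal laws, with characteristic function $\phi_n$. We assume throughout:

**(E)** The sequence $\{F_n\}$ is tight, and for each real $t$,

$$n^{-1}\sum_{j=1}^n e^{itZ_j}-\phi_n(t)\to0\ \text{ in probability},\qquad \liminf_n|\phi_n(t)|>0 .$$

Some condition of this kind is needed. If a single coin toss makes all the errors independent $N(0,1)$ or all independent $N(0,2)$, then an $N(0,3)$ sample is compatible with both $m=2W/3$ and $m=W/3$.

To take advantage of an independent error component when there is one, write $Z=U+V$ with $U$ and $V$ independent. Either $U=0$, which is always permitted, or the $U_i$ are independent with a fixed known density and a finite $k$th moment. For an almost everywhere positive density $f$ put

$$\chi_f(u)=\int\{f(x+u)-f(x)\}^2/f(x)\,dx .$$

For $0<s\le1$, $k>2$ and $L<\infty$, let $\mathcal G=\mathcal G(s,k,L)$ consist of the laws $G$ under which $X_1+U_1$ has an almost everywhere positive density $f_G$ and

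$$\int|x|^k\,dG(x)\le L,\qquad \chi_{f_G}(u)\le L|u|^{2s}e^{Lu^2}\quad\text{for all }u. \tag{2.1}$$

Set $\nu=1/(2s)+1/k$. For $v\in\mathbb R^n$ write $\|v\|_n^2=n^{-1}\sum v_i^2$, with inner product $\langle\cdot,\cdot\rangle_n$, and $S_v^2=n^{-1}\sum(v_i-\bar v)^2$. Truncation to $[-B,B]$ is denoted by $[\,\cdot\,]_B$.

Let $a_G(u)=E(X_1\mid X_1+U_1=u)f_G(u)$. If $Q$ is the conditional law of $V_i$ given $\{W_j:j\ne i\}$, then

$$m_i=(a_G*Q)(W_i)\big/(f_G*Q)(W_i). \tag{2.2}$$

The denominator is the conditional density of $W_i$ given the other surrogates. Formally, the numerator is obtained from it by the Fourier multiplier $-i\phi_G'/\phi_G$, where $\phi_G$ is the characteristic function of $G$. This is the representation of Stefanski and Carroll with predictor and error interchanged. It shows that a crude estimate of $G$ suffices once the conditional density has been estimated. We therefore estimate the two separately.

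Let $\rho_n$ be the mixture of histograms in Lemma A.1, and let $r_n$ be its convolution with the law of $V$. This is a known density on $\mathbb R^n$. Put

$$A_n=(\log n)^{1/3},\qquad \delta_n=n^{-1/2}\exp\{-(\log n)^{3/4}\}. \tag{2.3}$$

Independently of the data, draw $\tau$ uniformly from $[0,\delta_n]$, and form a set $D$ by including each index independently with probability $\tau$. Obtain $W^D$ from $W$ by replacing $W_j$ with a blank whenever $j\in D$ and $|W_j|\le A_n$. Let $\mathcal F_i$ be generated by $D$ and $\{W_j^D:j\ne i\}$. Let $r_{n,i}$ be the conditional density of $W_i$ given $\mathcal F_i$ and $|W_i|\le A_n$, calculated as though $W$ had density $r_n$.

Choose $\hat G_i\in\mathcal G$, and then a probability law $\hat Q_i$, to minimize respectively

$$\int\Big|n^{-1}\sum_{j\notin D\cup\{i\}}e^{itW_j}-\phi_G(t)\phi_n(t)\Big|e^{-t^2}dt
\qquad\text{and}\qquad \|f_{\hat G_i}*Q-r_{n,i}\|_1 . \tag{2.4}$$

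In each case we take the first element of a fixed countable weakly dense set that comes within $1/n$ of the infimum. Define

$$\tilde m_i=\frac{(a_{\hat G_i}*\hat Q_i)(W_i)}{(f_{\hat G_i}*\hat Q_i)(W_i)},\qquad \hat m_i=E\{[\tilde m_i]_{B_n}\mid W\}, \tag{2.5}$$

where $0/0=0$ and the last expectation is over $D$ alone. All the theorems are proved in the appendix.

**THEOREM 1.** *Assume (E) and $\nu<1$. There are constants $B_n\to\infty$ with $B_n\le n^{1/8}$, depending only on $\mathcal G$ and the error laws, such that*

$$\sup_{G\in\mathcal G}E\|\hat m-m\|_n^2\to0 .$$

Since $E\|\hat m-m\|_n^2=E\|\hat m-X\|_n^2-E\|m-X\|_n^2$, the estimator attains the full Bayes risk asymptotically.

For testing, fix $\alpha$, $\gamma$ and a level $\varepsilon\in(0,1)$, and put $z=\Phi^{-1}(1-\varepsilon)$. Assume that (1.1) is defined for all values of the linear predictor and that $g$ is continuously differentiable near $\alpha$, with $g'(\alpha)>0$. Assume also that $g(\alpha)$ is interior to the natural parameter space and that $J=g'(\alpha)^2b''(g(\alpha))/\gamma>0$. Power is evaluated at $\beta=\lambda n^{-1/2}$ for a fixed $\lambda>0$.

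The law of $W$ does not involve the regression parameters, so we condition on it. Call a sequence of tests $\Psi_n$ *valid* if

$$\limsup_n\ \sup_w E\Psi_n(w,Y)\le\varepsilon$$

whenever $\beta=0$ and the intercepts satisfy $\alpha_n\to\alpha$. The proposed test rejects when

$$T=n^{-1/2}\sum_{i=1}^n\hat m_i(Y_i-\bar Y)\big/(S_{\hat m}S_Y)>z, \tag{2.6}$$

except that it rejects with probability $\varepsilon$ if $S_{\hat m}<n^{-1/8}$. Let

$$\Pi_n(G)=E\,\Phi(\lambda J^{1/2}S_m-z).$$

**THEOREM 2.** *Assume (E), and let $G_n$ be any sequence in $\mathcal G$.*

*(a) The law of $(W,Y)$ changes by $o(1)$ in total variation if $X_i$ is replaced by $m_i$ in (1.1).*

*(b) Every valid sequence of tests has power at most $\Pi_n(G_n)+o(1)$, and this power is attainable when $G_n$ is known.*

*(c) If $\nu<1$, the test (2.6) is valid and has power $\Pi_n(G_n)+o(1)$.*

Parts (a) and (b) do not restrict $\nu$. The next result shows that the restriction in Theorem 1 and in part (c) cannot be relaxed. We write "ave" for an average over $G\in\mathcal G_n$.

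**THEOREM 3.** *Let $\nu\ge1$, $U=0$ and $\eta>0$. There are a constant $L$, error laws satisfying (E) with $F_n\to N(0,1)$, and finite sets $\mathcal G_n\subset\mathcal G(s,k,L)$ with the following properties.*

*(a) $\limsup\operatorname{ave}E\|m-X\|_n^2\le\eta$ and $\liminf\operatorname{ave}\Pi_n(G)\ge\Phi(\lambda J^{1/2}-z)-\eta$.*

*(b) Any estimators $v_n(W)$ satisfy $\liminf\operatorname{ave}E\|v_n-m\|_n^2\ge1/2-\eta$.*

*(c) Any tests, conditional or not, whose rejection probability at $\beta=0$ is at most $\varepsilon+o(1)$ uniformly over $\mathcal G_n$ have average power at most $\Phi\{\lambda(J/2)^{1/2}-z\}+\eta+o(1)$.*

Apart from $\eta$, the power in (a) is that available with no measurement error. The power in (c) is that of the usual test, which correlates $Y_i$ with $W_i$, when predictors and errors are independent standard normal variables.

Theorem 3 concerns efficiency that is uniform over $\mathcal G$, and the obstruction is caused by dependence. For independent, identically distributed $V_i$, the law $Q$ in (2.2) is known, and substituting $\hat G_i$ and truncating works for every $\nu$.

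## 3. APPLICATIONS

Suppose first that $U_i$ is normal or Laplace. Its density $f_U$ satisfies the second bound in (2.1) with $s=1$, and convexity gives $\chi_{f_G}\le\chi_{f_U}$ for every $G$. Since $1/2+1/k<1$, Theorems 1 and 2 apply to all predictor laws with a bounded moment of some order $k>2$, including discrete ones.

For example, let $V_i$ be the sum of a laboratory effect, a day effect and an interviewer effect. Suppose that the effects are independent, and that those of each kind have a fixed known law with a nonvanishing characteristic function. If the largest group has size $o(n)$, then all but $o(n^2)$ pairs $(Z_i,Z_j)$ are independent and (E) holds. The groups may be crossed in any pattern.

Next let $Z\sim N(0,\Sigma_n)$, where for some $\sigma>0$

$$\Sigma_n\succeq\sigma^2I_n,\qquad \operatorname{tr}\Sigma_n=O(n),\qquad \|\Sigma_n\|_{\rm op}=o(n). \tag{3.1}$$

Take $U\sim N(0,\sigma^2I_n)$. The trace bound gives tightness, and Jensen's inequality gives $\phi_n(t)\ge\exp\{-t^2\operatorname{tr}\Sigma_n/(2n)\}$. Also $|\operatorname{cov}(e^{itZ_j},e^{itZ_l})|\le t^2|(\Sigma_n)_{jl}|$, and

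$$\sum_{j,l}|(\Sigma_n)_{jl}|\le n(\operatorname{tr}\Sigma_n^2)^{1/2}=o(n^2).$$

Hence (E) holds, and both the full Bayes risk and the efficient power are attainable.

This also covers empirical Bayes estimation in a Gaussian linear model with known noise variance and independent coefficients drawn from $G$. Take $W$ to be the least squares estimator. Theorem 1 applies to every deterministic design of full column rank for which its covariance satisfies (3.1).

## 4. CONCLUSION

Under (E) and (2.1), replacing each predictor by its conditional expectation given all the surrogates is asymptotically exact near the null hypothesis. Ignorance of the predictor's law is costless, uniformly over these classes and for all such error laws, exactly when $1/(2s)+1/k<1$.

Our estimator involves high dimensional integration, and we have not obtained a rate of convergence for it. Computable versions for particular error structures remain to be studied.

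## APPENDIX

Write $K(p,r)=\int p\log(p/r)$, and recall that $\int p\{\log(p/r)\}_+\le K(p,r)+1$. The index $I$ is uniform on $\{1,\dots,n\}$ and independent of everything else. The letter $C$ denotes constants. All limit statements apply equally along subsequences.

**Lemma A.1.** *There are positive densities $\rho_n$ on $\mathbb R^n$ such that*

$$\sup_{G\in\mathcal G}K(f_G^{\otimes n},\rho_n)=O(n^{\nu/(1+\nu)}\log n).$$

**Proof of Lemma A.1.** Put $\eta=n^{-1/(1+\nu)}$, $h=\eta^{1/(2s)}$ and $N=\lceil\eta^{-\nu}\rceil$. Then $N=O(n\eta)$ and $Nh\ge\eta^{-1/k}$. Divide the line into cells $[jh,(j+1)h)$. For $e\in\{1,\dots,n\}^{2N+1}$ let $f_e$ be the histogram whose mass on cell $j$ is proportional to $e_j/n$ for $|j|\le N$ and to $1/(nj^2)$ otherwise. Let $\rho_n$ be the average of the densities $f_e^{\otimes n}$.

Fix $f=f_G$, with cell probabilities $P_j$ and corresponding histogram $\bar f$. Convexity of $y\mapsto(f(x)-y)^2/y$ gives

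$$K(f,\bar f)\le\int(f-\bar f)^2/\bar f\le h^{-1}\int_{-h}^h\chi_f(u)\,du\le C\eta .$$

Take $e_j=\lceil nP_j\rceil$. The normalizing sum for $f_e$ is at most $1+(2N+3)/n$, so

$$K(f,f_e)\le K(f,\bar f)+(2N+3)/n+\sum_{|j|>N}P_j\log(nj^2).$$

If $x$ lies in cell $j$ with $|j|>N$, then

$$\log(nj^2)\le C(\log n)(|j|/N)^k\le C\eta|x|^k\log n .$$

The moment bound therefore gives $K(f,f_e)\le C\eta\log n$. Finally, $K(f^{\otimes n},\rho_n)\le nK(f,f_e)+(2N+1)\log n$. ••

**Lemma A.2.** *(a) If $G_n\in\mathcal G$ and $G_n\to G$ weakly, then $X_1+U_1$ has a density $f_G$ under $G$, and $f_{G_n}\to f_G$ and $a_{G_n}\to a_G$ in $L^1$.*

*(b) Let $G$ have a finite mean, and suppose that $f_G$ exists. If $Q_n,Q_n'$ are probability laws, $\{Q_n\}$ is tight and $\|f_G*(Q_n-Q_n')\|_1\to0$, then $\|a_G*(Q_n-Q_n')\|_1\to0$.*

**Proof of Lemma A.2.** (a) Suppose that $U_1$ has a density. Realize the weak convergence as almost sure convergence. The assertion then follows from continuity of translation in $L^1$ and the moment bound.

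If $U=0$, use $\|f(\cdot+u)-f\|_1^2\le\chi_f(u)$. By (2.1) and the Kolmogorov-Riesz criterion, $\{f_{G_n}\}$ is relatively compact in $L^1$, and every limit is a density of $G$. The moment bound extends the convergence to $a_{G_n}(x)=xf_{G_n}(x)$.

(b) The laws $f_G*Q_n'$ are tight, and hence so are the $Q_n'$. Pass to a subsequence with weak limits $Q$ and $Q'$. Convolution with a fixed integrable function turns weak convergence into $L^1$ convergence. Thus $f_G*Q=f_G*Q'$, and it suffices to show that $a_G*Q=a_G*Q'$.

Put $\Delta=\phi_U(\phi_Q-\phi_{Q'})$, so that $\phi_G\Delta=0$. On the open set $\{\Delta\ne0\}$ the function $\phi_G$ vanishes, and so does its derivative. Hence $-i\phi_G'\Delta$, the Fourier transform of $a_G*(Q-Q')$, is zero. ••

The remaining lemmas are needed for conditioned and mixed versions of (1.2). Let $G$ be as in Lemma A.2(b). Call a sequence of laws $P_n$ for $(\Theta,X,W)$ *regular with limit $G$* if the following hold.

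**(R1)** Given $\Theta$, the pairs $(X_i,W_i)$ are independent. The conditional density $f$ of each $W_i$ is almost everywhere positive and satisfies $\chi_f(u)\le\kappa(|u|)$, for a fixed finite nondecreasing function $\kappa\ge1$.

**(R2)** There are functions $V_i$ of $\Theta$ such that the measures $P_n(W_i-V_i\in du\mid\Theta)$ and $E(X_i;\,W_i-V_i\in du\mid\Theta)$ have densities within $o(1)$ of $f_G$ and $a_G$ in $L^1$. This holds uniformly in $\Theta$ and $i$, with at most one exceptional index for each $n$.

**(R3)** The variables $V_I$ are tight and the $X_I^2$ are uniformly integrable. For some constant $R$, $P_n(\|X\|_n>R)\to0$.

For a regular sequence, $p_n$ denotes the density of $W$ and $m=E(X\mid W)$. Note that $W_I$ is tight.

If $G_n\in\mathcal G$ and $G_n\to G$, then (1.2) is regular with $\Theta=V$ and no exceptional index. This follows from (2.1), Lemma A.2(a), tightness of $F_n$ and the law of large numbers. Every sequence in $\mathcal G$ has a weakly convergent subsequence, so Theorems 1 and 2 need only be proved along such sequences.

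**Lemma A.3.** *Let $P_n$ be regular with limit $G$, and let $r_n$ be any positive densities on $\mathbb R^n$. Suppose that*

$$A_n\to\infty,\qquad n\delta_n^2\kappa(2A_n)\to0,\qquad K(p_n,r_n)/(n\delta_n)\to0. \tag{A.1}$$

*Let $\hat G_i$ be $\mathcal F_i$-measurable, with $\|f_{\hat G_I}-f_G\|_1+\|a_{\hat G_I}-a_G\|_1\to0$ in probability. Define $\hat Q_i$ and $\tilde m_i$ as in (2.4) and (2.5). Then $\tilde m_I-m_I\to0$ in probability.*

Sequences satisfying (A.1) exist whenever $K(p_n,r_n)=o(n^{1/2})$: let $n^{1/2}\delta_n\to0$ slowly, and then let $A_n\to\infty$ slowly.

**Proof of Lemma A.3.** Write $A=A_n$, $\delta=\delta_n$ and $m_i^\circ=E(X_i\mid\mathcal F_i,W_i)$.

*Step 1: the blanks lose no information asymptotically.* Form $\tilde W$ by filling each blank of $W^D$ with an independent uniform variable on $[-A,A]$. Given $(\Theta,\tau)$, the coordinates of $\tilde W$ are independent. A conditional density $f$ of $W_i$ is changed to $f+\tau(f^\sharp-f)$, where $f^\sharp$ equals the average of $f$ on $[-A,A]$ and equals $f$ elsewhere. By Jensen's inequality,

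$$\int(f^\sharp-f)^2/f\le(2A)^{-1}\int_{-2A}^{2A}\chi_f(u)\,du\le2\kappa(2A).$$

The Kullback-Leibler divergence of the two product laws is therefore at most $2n\delta^2\kappa(2A)$. By Pinsker's inequality, the laws of $(\Theta,\tilde W)$ and $(\Theta,W)$ are at total variation distance $o(1)$.

Fix $B$. Let $m^B$ and $m^{\circ B}$ be the analogues of $m$ and $m^\circ$ with $[X_i]_B$ in place of $X_i$. Put $\xi_i(\Theta,w)=E([X_i]_B\mid\Theta,W_i=w_i)$. Choose all versions bounded by $B$, and write $\xi=\xi(\Theta,W)$.

By (R1), $m_i^B$ and $m_i^{\circ B}$ are the conditional expectations of $\xi_i$ given $(D,W)$ and given $(\mathcal F_i,W_i)$. Therefore

$$E\|m^B-m^{\circ B}\|_n^2=E\|\xi-m^{\circ B}\|_n^2-E\|\xi-m^B\|_n^2 .$$

The variable $m_i^B(\tilde W)$ depends only on $(\mathcal F_i,W_i)$ and independent randomization. Also $\tilde W_i=W_i$ unless $i\in D$. Hence

$$\begin{aligned}
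E\|\xi-m^{\circ B}\|_n^2&\le E\|\xi-m^B(\tilde W)\|_n^2\\
&\le E\|\xi(\Theta,\tilde W)-m^B(\tilde W)\|_n^2+4B^2\delta\\
&\le E\|\xi-m^B\|_n^2+o(1),
\end{aligned}$$

where the last step uses the total variation bound. Letting $B\to\infty$ and using (R3) gives

$$E\|m-m^\circ\|_n^2\to0. \tag{A.2}$$

*Step 2: the conditional densities are estimated.* Let $p_{n,i}$ be the conditional density of $W_i$ given $\mathcal F_i$. Let $\omega_i$ be its mass on $[-A,A]$, and $p^A_{n,i}$ its normalized restriction to that interval.

For a fixed set $D$, let $H(D)$ be the divergence between the laws of $W^D$ under $p_n$ and under $r_n$. The chain rule gives

$$H(D\setminus\{i\})-H(D\cup\{i\})=E\{\omega_iK(p^A_{n,i},r_{n,i})\mid D\}.$$

Differentiation of the polynomial $E\{H(D)\mid\tau\}$ gives

$$-\frac{d}{d\tau}E\{H(D)\mid\tau\}=\sum_iE\{H(D\setminus\{i\})-H(D\cup\{i\})\mid\tau\}.$$

Integrate over $[0,\delta]$. Since $H\ge0$ and $H(\emptyset)=K(p_n,r_n)$,

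$$E\{\omega_IK(p^A_{n,I},r_{n,I})\}\le K(p_n,r_n)/(n\delta).$$

Pinsker's inequality now yields

$$E\|p_{n,I}-r_{n,I}\|_1\le\{2K(p_n,r_n)/(n\delta)\}^{1/2}+2P_n(|W_I|>A)\to0. \tag{A.3}$$

*Step 3: inversion.* Let $Q_i$ be the conditional law of $V_i$ given $\mathcal F_i$. Let $N_i$ be the density of $E(X_i;\,W_i\in dw\mid\mathcal F_i)$, so that $m_i^\circ=N_i(W_i)/p_{n,i}(W_i)$. Given $\Theta$, the pair $(X_i,W_i)$ is independent of $\mathcal F_i$. Thus (R2) implies

$$\|p_{n,I}-f_G*Q_I\|_1+\|N_I-a_G*Q_I\|_1=o_P(1). \tag{A.4}$$

By the definition of $\hat Q_i$,

$$\|f_G*(\hat Q_I-Q_I)\|_1\le2\|f_G*Q_I-r_{n,I}\|_1+2\|f_{\hat G_I}-f_G\|_1+1/n .$$

The right side is $o_P(1)$ by (A.3) and (A.4).

The mean of the random law $Q_I$ is the law of $V_I$, which is tight. By Markov's inequality, $Q_I$ lies in a fixed tight family with probability arbitrarily close to one. Lemma A.2(b) therefore gives $\|a_G*(\hat Q_I-Q_I)\|_1=o_P(1)$. It follows that

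$$\|f_{\hat G_I}*\hat Q_I-p_{n,I}\|_1+\|a_{\hat G_I}*\hat Q_I-N_I\|_1=o_P(1).$$

Given $I$ and $\mathcal F_I$, these four functions are fixed and $W_I$ has density $p_{n,I}$. After division by $p_{n,I}(W_I)$, the denominator of $\tilde m_I$ is thus $1+o_P(1)$ and its numerator is $m_I^\circ+o_P(1)$. Since $m_I^\circ=O_P(1)$, the result follows from (A.2). ••

**Lemma A.4.** *For a regular sequence with no exceptional index, $E\|\operatorname{Cov}(X\mid W)\|_F=o(n)$, where $\|\cdot\|_F$ is the Frobenius norm.*

**Proof of Lemma A.4.** Fix $B$ and any sequence of indices $j=j_n$. Given $(\Theta,X,W)$, let $\varsigma=\pm1$ with probabilities $1/2\pm[X_j]_B/(4B)$. Let $P_n^\pm$ be the laws conditional on $\varsigma$. Their densities relative to $P_n$ are at most $3$.

Given $\Theta$, conditioning on $\varsigma$ reweights only the pair $(X_j,W_j)$, by a factor between $1/3$ and $3$. Hence $P_n^\pm$ are regular with limit $G$, with exceptional index $j$ and with $54\kappa$ in place of $\kappa$. Also $K(p_n^\pm,p_n)\le\log3$.

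Apply Lemma A.3 to $P_n$, $P_n^+$ and $P_n^-$, each time with $r_n=p_n$, $\hat G_i=G$ and the same $A_n,\delta_n$. The same function $\tilde m$ results in all three cases. Together with uniform integrability, this shows that

$$E\|E(X\mid W,\varsigma)-m\|_n^2\to0 .$$

Now

$$\operatorname{cov}(X_i,[X_j]_B\mid W)=2B\,E\left[\varsigma\{E(X_i\mid W,\varsigma)-m_i\}\mid W\right].$$

Since $j_n$ was arbitrary, $E\|\operatorname{Cov}(X,[X]_B\mid W)\|_F^2=o(n^2)$. Finally, the Cauchy-Schwarz inequality gives

$$n^{-1}E\|\operatorname{Cov}(X,X-[X]_B\mid W)\|_F\le\left(E\|X\|_n^2\;E\|X-[X]_B\|_n^2\right)^{1/2}.$$

The right side tends to zero as $B\to\infty$, uniformly in $n$. ••

By (R3) we may choose $\eta_n\to0$ so that $X$ lies, with probability tending to one, in the convex set

$$\mathcal X_n=\{x:\|x\|_n\le R,\ \max_i|x_i|\le\eta_nn^{1/2}\}.$$

**Lemma A.5.** *Consider a regular sequence with no exceptional index, and generate $Y$ from $X$ by (1.1) with $\beta=\lambda n^{-1/2}$. There is a function $m'(W)\in\mathcal X_n$ with $E\|m'-m\|_n^2\to0$ such that replacing $X$ in (1.1) by either $m'$ or $m$ changes the law of $(W,Y)$ by $o(1)$ in total variation.*

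**Proof of Lemma A.5.** Put $X'=X1\{X\in\mathcal X_n\}$ and $m'=E(X'\mid W)$. Replacing $X$ by $X'$ changes the law by $o(1)$. Uniform integrability gives $E\|X-X'\|_n^2\to0$, and hence $E\|m'-m\|_n^2\to0$. By Lemma A.4 and the last inequality in its proof, $\Gamma=\operatorname{Cov}(X'\mid W)$ satisfies $\|\Gamma\|_F=o_P(n)$.

Let $\mathcal L(x)$ be the likelihood ratio of $Y$ with predictor vector $x$, relative to $\beta=0$. Let $E_0$ denote expectation under $\beta=0$. Put $\zeta_0=g(\alpha)$ and $u_i=g(\alpha+\lambda n^{-1/2}x_i)-\zeta_0$, and define $u_i'$ similarly from $x'$. Then, uniformly for $x,x'\in\mathcal X_n$,

$$\begin{aligned}
\log E_0\mathcal L(x)\mathcal L(x')&=\gamma^{-1}\sum_i\{b(\zeta_0+u_i+u_i')-b(\zeta_0+u_i)-b(\zeta_0+u_i')+b(\zeta_0)\}\\
&=\lambda^2J\langle x,x'\rangle_n+o(1).
\end{aligned}$$

Let $\bar{\mathcal L}$ be the average of $\mathcal L(X')$ over the conditional law of $X'$ given $W$. This is the likelihood ratio of $(W,Y)$ when the predictor is $X'$. With $X''$ a conditionally independent copy of $X'$,

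$$E_0\{\bar{\mathcal L}-\mathcal L(m')\}^2=E\left\{e^{\lambda^2J\langle X',X''\rangle_n}-2e^{\lambda^2J\langle X',m'\rangle_n}+e^{\lambda^2J\|m'\|_n^2}\right\}+o(1).$$

The first two inner products are bounded by $R^2$ and have conditional mean $\|m'\|_n^2$. Their conditional variances are at most

$$n^{-2}\|\Gamma\|_F^2+2R^2n^{-1}\|\Gamma\|_F=o_P(1).$$

Thus $E_0\{\bar{\mathcal L}-\mathcal L(m')\}^2\to0$, which proves the assertion for $m'$.

The squared Hellinger distance between the response laws at linear predictors $\theta$ and $\theta'$ is at most $C(\theta-\theta')^2$, for $\theta'$ near $\alpha$ and all $\theta$. This follows from smoothness when $\theta$ is near $\alpha$, and from boundedness of the distance otherwise. Replacing $m'$ by $m$ therefore costs at most $C\lambda^2E\|m-m'\|_n^2$ in squared Hellinger distance. ••

**Proof of Theorem 1.** Let $G_n\in\mathcal G$ and $G_n\to G$. Convolution does not increase divergence, so Lemma A.1 gives

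$$K(p_n,r_n)=O(n^{\nu/(1+\nu)}\log n).$$

The exponent is below $1/2$ because $\nu<1$. Hence (2.3) satisfies (A.1), with $\kappa(u)=1+Lu^{2s}e^{Lu^2}$.

Given $Z$, the empirical characteristic function of $W$ has mean $\phi_{G_n}(t)n^{-1}\sum e^{itZ_j}$ and variance at most $1/n$. Omitting $D\cup\{i\}$ changes it by at most $(|D|+1)/n$. By (E), the first criterion in (2.4) is therefore $o_P(1)$ at $G_n$, uniformly in $i$. Consequently

$$\int|\phi_{\hat G_I}(t)-\phi_{G_n}(t)|\,|\phi_n(t)|e^{-t^2}dt=o_P(1).$$

Along any nonrandom sequence in $\mathcal G$ for which this integral tends to zero, Fatou's lemma and (E) show that every weak limit is $G$. Since $\mathcal G$ is tight, $\hat G_I\to G$ weakly in probability. Lemmas A.2(a) and A.3 now give $\tilde m_I-m_I=o_P(1)$.

For fixed $B$ it follows that $[\tilde m_I]_B-[m_I]_B\to0$ in mean square. Also $E(m_I-[m_I]_B)^2\le LB^{2-k}$. As the sequence $G_n$ was arbitrary,

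$$\limsup_n\ \sup_{G\in\mathcal G}E\|[\tilde m]_B-m\|_n^2\le LB^{2-k}.$$

Choose $B_n\to\infty$ slowly enough by a diagonal argument, and apply Jensen's inequality to the average over $D$. ••

**Proof of Theorem 2.** Part (a) is contained in Lemma A.5. By the same lemma, powers may be calculated in the model in which, given $W=w$, the responses are independent with predictor vector $x=m'(w)\in\mathcal X_n$.

Compare this conditional law with the null law having intercept $\alpha+\lambda n^{-1/2}\bar x$. Take any sequence $x\in\mathcal X_n$ along which $\lambda^2JS_x^2$ has a limit $v$. Taylor expansion and the Lindeberg theorem show that the log likelihood ratio converges under the null to $N(-v/2,v)$. By the Neyman-Pearson lemma, the conditional power of a valid test is at most $\Phi(\lambda J^{1/2}S_x-z)+o(1)$, uniformly in $w$. Since $|S_{m'}-S_m|\le\|m'-m\|_n$, integration gives the bound in (b).

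If $S_{\hat m}\ge n^{-1/8}$, let $u$ be $\hat m$ centered and divided by $S_{\hat m}$. Then

$$T=n^{-1/2}\sum u_iY_i/S_Y,\qquad \|u\|_n=1,\qquad \max_i|u_i|\le2n^{1/4}.$$

Lyapunov's theorem shows that $T$ is asymptotically standard normal under null sequences, uniformly in such $w$. On the remaining $w$ the rejection probability is $\varepsilon$, so the test is valid.

The same theorem gives conditional power $\Phi(\lambda J^{1/2}\langle u,x\rangle_n-z)+o(1)$, and

$$|\langle u,x\rangle_n-S_x|\le2\|\hat m-x\|_n .$$

If instead $S_{\hat m}<n^{-1/8}$, the conditional power is $\varepsilon$ and $S_x\le n^{-1/8}+\|\hat m-x\|_n$. Part (c) now follows from Theorem 1. The same argument with $[m]_{n^{1/8}}$ in place of $\hat m$ gives attainability in (b). ••

**Proof of Theorem 3.** The construction has a parameter $t$ with $1\le t\le\log n$. Throughout, $n$ is large and $C$ does not depend on $n$ or $t$.

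*Step 1: the predictor laws.* Put

$$\omega=tn^{-1/2},\qquad \ell=n^{1/(2k)},\qquad d=\lceil t^3n^{1/2}\rceil,\qquad h=\ell/d .$$

Let $\varphi$ be the standard normal density, and let $q(x)=\exp\{-\operatorname{dist}(x,[0,\ell])\}/(\ell+2)$. For $j=1,\dots,d$ and $\sigma\in\{-1,1\}^d$ define

$$e_j(x)=\tfrac12\omega q(x)\sin(2\pi x/h)\,1\{(j-1)h\le x<jh\},$$

$$f_0=(1-\omega)\varphi+\omega q,\qquad f_\sigma=f_0+\sum_j\sigma_je_j=(1-\omega)\varphi+\omega q_\sigma .$$

Let $\mathcal G_n$ consist of the laws with densities $f_\sigma$. Their absolute $k$th moments are at most $C(1+\omega\ell^k)=C(1+t)$.

The function $\log q_\sigma$ is Lipschitz with constant $C/h$, and $q_\sigma(x+u)/q_\sigma(x)\le3e^{|u|}$. By convexity,

$$\chi_{f_\sigma}(u)\le e^{u^2}-1+C\omega\min(1,|u|/h)^2e^{|u|}. \tag{A.5}$$

Moreover $\omega h^{-2s}\le t(2t^3)^{2s}n^{s(1-\nu)}$. Since $\nu\ge1$, we have $\mathcal G_n\subset\mathcal G(s,k,L)$ with $L=L(t)$ independent of $n$. We also record that

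$$c_j:=\int e_j^2/f_0\le\omega/d,\qquad \int(1+x^2)|f_\sigma-\varphi|\,dx\le C\omega\ell^2\to0. \tag{A.6}$$

*Step 2: information.* Let $\sigma$ be uniform, and given $\sigma$ let the $X_i$ be independent with density $f_\sigma$. For now let $Z\sim N(0,I_n)$ independently. A star denotes convolution with the standard normal law. Define

$$\Lambda_\sigma(v)=\sum_i\log\{f_\sigma(W_i-v_i)/f_\sigma^*(W_i)\},\qquad v\in\mathbb R^n .$$

Then $\Lambda_\sigma(Z)=\Lambda_1+\Lambda_2-\Lambda_3$, where, with $\psi(x,y)=\log\{f_0(x)/f_0^*(x+y)\}$,

$$\Lambda_1=\sum\psi(X_i,Z_i),\quad \Lambda_2=\sum\log(f_\sigma/f_0)(X_i),\quad \Lambda_3=\sum\log(f_\sigma^*/f_0^*)(W_i).$$

We have $\varphi(x)/\varphi^*(x+y)\le2^{1/2}e^{y^2/2}$ and $q(x)/q^*(x+y)\le e^{|y|+1}$, so $\psi(x,y)\le2+y^2$. Also $Ee^{-\psi(X_1,Z_1)}=1$. Hence $E\psi^2(X_1,Z_1)\le C$.

Put $\mu=E\psi(X_1,Z_1)$ and $\bar\psi(x)=E\psi(x,Z_1)$, so that $E\Lambda_1=n\mu$. Condition on $\sigma$ and apply the Cauchy-Schwarz inequality on the disjoint supports of the $e_j$. With (A.6) this gives

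$$\operatorname{Var}\Lambda_1\le Cn+n^2\sum_j\Big(\int e_j\bar\psi\Big)^2\le Cn+Cn^2\omega/d\le Cn. \tag{A.7}$$

Next, $1/2\le f_\sigma/f_0\le3/2$ everywhere, and $f_0\le2\omega q$ on $[\ell/2,\ell]$. Thus

$$K(f_\sigma,f_0)\ge\int(f_\sigma^{1/2}-f_0^{1/2})^2\ge\int_{\ell/2}^{\ell}\frac{(f_\sigma-f_0)^2}{5f_0}\ge\frac\omega{200}.$$

Given $\sigma$, therefore, $\Lambda_2$ has mean at least $tn^{1/2}/200$ and variance at most $n$.

For the last term, note that $\sum_j|e_j^*|\le f_0^*$ and

$$|e_j^*(w)|\le\omega h(\ell+2)^{-1}\sup_{0\le x\le\ell}\varphi(w-x).$$

Bounding divergence by chi-squared distance and averaging over $\sigma$,

$$E(\Lambda_3)_+\le1+n\sum_j\int(e_j^*)^2/f_0^*\le1+n\omega h\le1+\ell .$$

The inequalities of Chebyshev and Markov now give

$$P\{\Lambda_\sigma(Z)\le n\mu+tn^{1/2}/300\}\le C/t. \tag{A.8}$$

*Step 3: the error law.* Let $M=\lceil\exp(n\mu+tn^{1/2}/600)\rceil$. Draw a list $\mathcal C$ of $M$ independent $N(0,I_n)$ vectors, and let $Z$ be a uniformly chosen entry. Averaged over $\mathcal C$, the variables $(\sigma,X,Z)$ are distributed as in Step 2, and the other $M-1$ entries are independent of them.

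Each of those entries $v$ satisfies $E\{e^{\Lambda_\sigma(v)}\mid\sigma,W\}=1$. The probability that any of them exceeds the threshold in (A.8) is thus at most $\exp(-tn^{1/2}/600)$. Selecting an entry that exceeds the threshold therefore recovers $Z$, and hence $X$, from $(\sigma,W,\mathcal C)$ with error probability at most $C/t$.

Let $\rho$ be the average of the $f_\sigma^{\otimes n}$, and put $r_n=(f_0^*)^{\otimes n}$. With $\sigma'$ an independent copy of $\sigma$, (A.6) gives

$$K(\rho,f_0^{\otimes n})\le\log E\Big(1+\sum_j\sigma_j\sigma_j'c_j\Big)^n\le n^2\sum_jc_j^2/2\le n^{1/2}/t .$$

The same bound holds for $K(\rho^*,r_n)$.

Given $\mathcal C$, the density of $W$ is $p_{\mathcal C}(w)=M^{-1}\sum_{v\in\mathcal C}\rho(w-v)$. Apply Jensen's inequality to the entries other than $Z$, and use $\log(e^x+e^y)\le1+x_++y_+$. This gives

$$\begin{aligned}
EK(p_{\mathcal C},r_n)&\le E\log\left\{\frac{e^{\Lambda_1}}{M}\frac{\rho(X)}{f_0^{\otimes n}(X)}+\frac{\rho^*(W)}{r_n(W)}\right\}\\
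&\le3+E(\Lambda_1-\log M)_++2n^{1/2}/t\ \le\ Cn^{1/2}/t .
\end{aligned}$$

The last step uses (A.7) and the inequality $(x-y)_+\le x^2/y$ for $y>0$.

Finally, the expected Kolmogorov distance between the empirical law of $Z_1,\dots,Z_n$ and $N(0,1)$ is at most $Cn^{-1/2}$.

By Markov's inequality, some fixed list satisfies all three bounds, on recovery error, divergence and expected Kolmogorov distance, with $4C$ in place of $C$. Let the error law be uniform on that list. The Kolmogorov bound implies (E), with $F_n\to N(0,1)$.

*Step 4: limits.* First let $t=t_n\to\infty$, with $t_n\le\log n$. By (A.5) and (A.6), the model with random $\sigma$ is regular with limit $N(0,1)$, with $\Theta=(\sigma,Z)$ and no exceptional index. Write $m^\sigma=E(X\mid W,\sigma)$, which is the vector $m$ in the statement of the theorem, and $m^{\rm av}=E(X\mid W)$.

The recovery error tends to zero, and $\|X\|_n^2\to1$ in mean. Setting the recovered vector to zero when its norm exceeds $2$ shows that $E\|m^\sigma-X\|_n^2\to0$. Thus $S_{m^\sigma}\to1$ in probability, and the average of $\Pi_n$ tends to $\Phi(\lambda J^{1/2}-z)$.

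Since $K(p_{\mathcal C},r_n)=o(n^{1/2})$, Lemma A.3 applies with $\hat G_i=N(0,1)$ and suitable $A_n,\delta_n$. Here $r_n$ is a product density, so $r_{n,i}$ is nonrandom and converges to $\varphi^*$ in $L^1$. By Lemma A.2(b), the denominator and numerator of $\tilde m_i$ converge in $L^1$ to $\varphi^*(w)$ and $w\varphi^*(w)/2$. The variables $W_I$ are tight with uniformly bounded densities. Hence

$$m_I^{\rm av}-W_I/2\to0\quad\text{in probability}.$$

The empirical law of $W$ converges in probability to $N(0,2)$, and the squares of $m_I^{\rm av}$ are uniformly integrable. Therefore $\|m^{\rm av}\|_n^2\to1/2$ in mean, and

$$\inf_vE\|v(W)-m^\sigma\|_n^2=E\|m^\sigma\|_n^2-E\|m^{\rm av}\|_n^2\to1/2 .$$

By Lemma A.5, the averaged alternative is within $o(1)$ in total variation of a model with likelihood ratio $\mathcal L(m')$, where $\|m'\|_n^2\to1/2$ in probability. Under the averaged null, $\log\mathcal L(m')$ converges to $N(-\lambda^2J/4,\lambda^2J/2)$. The power of the most powerful level $\varepsilon$ test between the two averaged laws thus tends to $\Phi\{\lambda(J/2)^{1/2}-z\}$.

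We have found limits for four quantities: the risk of $m^\sigma$, the average of $\Pi_n$, the least risk in estimating $m^\sigma$, and the greatest average power. Let $\Delta_n(t)$ be the sum of their absolute deviations from these limits. We have shown that $\Delta_n(t_n)\to0$ along every subsequence on which $t_n\to\infty$ and $t_n\le\log n$.

It follows that $\limsup_n\Delta_n(t)<\eta$ for some fixed integer $t$. Otherwise we could choose increasing $n_t\ge e^t$ with $\Delta_{n_t}(t)\ge\eta/2$ for every $t$, a contradiction.

Fix such a $t$ and take $L=L(t)$. This proves (a) and (b). Part (c) follows because a test of level $\varepsilon+o(1)$ can be multiplied by $1-o(1)$ to have level $\varepsilon$. ••
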